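# Exact Global Optimality from Random Neighborhoods in Networked Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an agent in an entropy-regularized networked Markov decision process (MDP) must observe in order to act exactly optimally. Localized policies observe a fixed $\kappa$-hop neighborhood, and their optimality gap generally vanishes only as $\kappa$ grows. We show that drawing the neighborhood at random can remove the gap. With sufficient regularization, our Random Neighborhood Sampling (RNS) algorithm draws each action exactly from the optimal centralized policy. It needs no training, and on average it reads fewer than one local state and makes at most two local simulator calls. On vertex-transitive graphs, the number of states it reads is minimax optimal within a factor of 15. For maximum degree $\Delta\ge3$ and discount factor $\gamma$, a bounded expected number of reads can be guaranteed at some fixed temperature if and only if $\gamma(\Delta-1)^2<1$.

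## 1 Introduction

Power grids, queueing systems and contact networks are run by many agents, each of which interacts with a few neighbors. The global state of such a system is too large to communicate or tabulate. Networked multi-agent reinforcement learning (MARL) therefore uses $\kappa$-hop policies, in which an agent sees only the states within distance $\kappa$.

Zhang et al. (2022) bounded the cost of this restriction. With enough entropy regularization and weak interactions, some $\kappa$-hop policy has an optimality gap polynomially small in $\kappa$, and their Localized Policy Iteration learns such a policy. Faizal et al. (2026) obtained an exponentially small gap under a Dobrushin-type condition. In both results, higher accuracy requires more information.

The regularized optimum, however, is a randomized policy. Its probabilities may depend on every state in the network, but an agent needs only one draw from them, and it is free to randomize where it looks. This suggests the following question.

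> *How many states must an agent read, on average, to play the optimal centralized policy exactly?*

### 1.1 Contributions

- **Zero optimality gap at constant expected cost.** Above an explicit temperature, RNS executes the optimal centralized policy exactly (Theorem 1). It requires no bound on the interaction strength and no shared randomness. Its cost does not depend on the sizes of the state and action spaces.
- **Matching lower bound and sharp threshold.** One graph parameter determines the number of reads up to a universal constant on vertex-transitive graphs (Theorem 2). This gives the threshold $\gamma(\Delta-1)^2=1$, which hop neighborhoods cannot reach even with a random radius (Corollary 3). At low temperature, linearly many reads can be necessary (Proposition 4).
- **Weak interactions.** With known local models, exact play is possible on every graph under the hypotheses of Zhang et al. (2022), at constant average cost per agent. It is also possible at any temperature when the cross-agent interaction is small enough (Theorem 5).

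The main obstacle is that comparing two actions means comparing two futures. Every agent's optimal policy reacts to the difference between them, so the difference reaches all rewards and entropy terms at once. We show that the optimal value difference is reproduced exactly by two trajectories that take the *same* subsequent actions, drawn from a policy optimized for a random blend of their states. The entropy terms then disappear, and the difference travels only one hop per step.

### 1.2 Related Literature

The networked model comes from Qu et al. (2019, 2020). Besides the two closest works above, Alfano and Rebeschini (2021) obtain exponentially small localization error for natural policy gradient. Chakraborty et al. (2026) give policy-dependent conditions for spatial decay, and Zhang et al. (2026) study regularized average-reward learning. These guarantees all retain a localization error. Their hypotheses differ from ours, and our simulator is a stronger form of access than observed trajectories.

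Simulator-based planning can approximate values at a cost independent of the state space (Kearns et al., 2002; Grill et al., 2019; Meunier et al., 2025; Dam, 2026). These planners read the entire state and do not optimize over product policies.

Several of our tools come from perfect simulation. Kalikow (1990) writes kernels with decaying dependence as mixtures of finite-range kernels. Applied here, that idea gives a ball of random radius and requires the optimal policy to be known. Lazy recursion controlled by a subcritical branching process appears in Ferrari et al. (2002) and Anand and Jerrum (2022), and Huber (2016) describes the truncation argument for exactness. Our acceptance step uses the Poisson construction of Beskos et al. (2006), in the manner of the exponential Bernoulli race of Dughmi et al. (2017). Our lower bounds use the sensitivity argument from query complexity (Nisan, 1991).

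## 2 Model & Preliminaries

### 2.1 Networked MDP and Value Functions

We use the model of Zhang et al. (2022). There are $n$ agents on an undirected graph. Let $\mathcal N_i^t$ be the set of agents within distance $t$ of $i$, let $\mathcal N_i=\mathcal N_i^1$, and let $f(t)=\max_i|\mathcal N_i^t|$. We set $\mathcal N_i^{-1}=\{i\}$ and $f(-1)=1$.

Agent $i$ has finite state and action spaces $\mathcal S_i,\mathcal A_i$ and a reward $r_i(s_i,a_i)\in[0,\bar r]$. The next local states are drawn independently from $P_i(\cdot\mid s_{\mathcal N_i},a_i)$. We write $C_{kl}$ for the largest total variation (TV) change in $P_k$ caused by changing $(s_l,a_l)$ alone.

A centralized policy is a product $\zeta(a\mid s)=\prod_i\zeta_i(a_i\mid s)$. For $\gamma\in(0,1)$ and $\tau>0$, its value is

$$V^\zeta(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\Big(\frac1n\sum_i r_i(s_i(t),a_i(t))-\tau\log\zeta(a(t)\mid s(t))\Big)\,\Big|\,s(0)=s\Big].$$

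Since rewards are averaged and entropies are summed, each agent's *temperature* is $n\tau$. Put

$$\lambda=\frac{\bar r}{n\tau},\qquad R_i=\frac{r_i}{\bar r}.$$

Let $W$ and $G$ be the optimal value function and $Q$-function divided by $\tau$. By Bellman contraction (Zhang et al., 2022, Proposition 1), they are the unique solution of

$$G(s,a)=\lambda\sum_jR_j(s_j,a_j)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}W(s'),\qquad W(s)=\Phi(G(s,\cdot)),\tag{1}$$

where, with $H$ denoting entropy,

$$\Phi(g)=\max_{\pi=\pi_1\otimes\cdots\otimes\pi_n}\Big\{\mathbb E_{a\sim\pi}\,g(a)+\sum_kH(\pi_k)\Big\}.\tag{2}$$

A policy $\zeta^*$ is optimal from every state exactly when $\zeta^*(\cdot\mid s)$ attains $\Phi(G(s,\cdot))$ for every $s$. We call such a policy *optimal*.

### 2.2 Exact Samplers

A *read* reveals one coordinate $s_k$ of the current state. A *simulator call* returns either a reward $r_k(x_k,a_k)$ or a fresh draw from $P_k(\cdot\mid x_{\mathcal N_k},a_k)$, at arguments chosen by the caller. The graph, $\gamma$, $\tau$ and $\bar r$ are known.

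**Definition 1.** An *exact sampler* for agent $i$ is a randomized procedure that, at every state $s$, halts almost surely and outputs an action with law $\zeta_i^*(\cdot\mid s)$.

If all agents run exact samplers with fresh independent randomness at each step, the network follows $\zeta^*$ and the optimality gap is zero.

The relevant graph parameter is

$$\Gamma=\sum_{t\ge0}\gamma^tf(t-1)f(t).$$

Through the dynamics, an action reaches at most $f(t-1)$ rewards at time $t$, and each of these depends on at most $f(t)$ initial states. To track distances, for $z\ge1$ let $f_z(t)=z^tf(t)$ for $t\ge0$ and $f_z(-1)=1$. Define $\Gamma_z$ like $\Gamma$, with $f_z$ in place of $f$.

## 3 Algorithm Design

### 3.1 Information Needed for Exact Optimality

**Theorem 1.** *Suppose $\lambda\Gamma^2\le1/10$. Then the optimal policy is unique, and RNS is an exact sampler for every agent $i$. Moreover:*

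*(a) The set $O_i$ of coordinates it reads can be drawn before the state is observed, from a law depending only on the graph, $\gamma$ and $\lambda$. It satisfies $\mathbb E|O_i|\le5\lambda\Gamma\le1/2$.*

*(b) The expected number of simulator calls is at most $20\lambda\Gamma^2\le2$.*

*(c) If also $\lambda\Gamma_z^2\le1/10$ for some $z>1$, then $\Pr(O_i\not\subseteq\mathcal N_i^\kappa)\le5\lambda\Gamma_z\,z^{-\kappa-1}$ for all $\kappa\ge0$.*

On lines and grids of fixed dimension, $\Gamma$ is bounded independently of $n$ for every $\gamma<1$. A constant temperature therefore suffices, whereas Zhang et al. (2022) require a temperature of order $n$.

As in their regime, the optimal policy here is fairly close to uniform. The point of the theorem is that its deviation from uniform, which can depend on the whole network, is reproduced without error. Theorem 5(c) covers policies far from uniform.

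The next result shows that the number of reads cannot be improved beyond a constant factor.

**Theorem 2.** *Fix a vertex-transitive graph, an agent $i$, and any $\gamma$ and $\lambda>0$. There is an MDP with six states and two actions per agent, and a state of that MDP, at which every exact sampler for $i$ makes at least*

$$\tfrac13\min\big\{\lambda\Gamma,\ \sqrt{(1-\gamma)\Gamma}\big\}$$

*reads in expectation. This holds even if the sampler knows the model and reads adaptively.*

Since $(1-\gamma)\Gamma\ge1$, the minimum equals $\lambda\Gamma$ under the hypothesis of Theorem 1. The minimax number of reads then lies between $\lambda\Gamma/3$ and $5\lambda\Gamma$.

**Corollary 3.** *Fix $\gamma$, and consider all MDPs on graphs of maximum degree $\Delta\ge3$.*

*(a) If $\gamma(\Delta-1)^2<1$, Theorem 1 applies to all of them whenever $\lambda\le(1-\gamma(\Delta-1)^2)^2/250$.*

*(b) If $\gamma(\Delta-1)^2\ge1$, then for every fixed $\lambda>0$, the expected number of reads needed for exact sampling is unbounded over this class.*

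*(c) For samplers whose read set is always empty or a ball $\mathcal N_i^\kappa$, with $\kappa$ random and adaptive, the conclusion of (b) already holds when $\gamma(\Delta-1)^3\ge1$.*

Some condition on the temperature is also necessary, even on a path.

**Proposition 4.** *If $\lambda\ge4(1-\gamma)/\gamma^2$, there are an MDP on the path $1,\dots,n$ and a state at which every exact sampler for agent $k$ makes at least $0.9k$ reads in expectation.*

### 3.2 Random Neighborhood Sampling

RNS is a recursive procedure $\mathsf{Act}(i,x,y,u)$ that takes two global states $x,y$ and a weight $u\in[0,1]$. At the true state $s$, agent $i$ plays $\mathsf{Act}(i,s,s,1)$. Fix a default action $a_i^0\in\mathcal A_i$, and put

$$\Lambda_i=\lambda\sum_{t\ge0}\gamma^t|\mathcal N_i^{t-1}|.$$

**Algorithm 1: $\mathsf{Act}(i,x,y,u)$**

1. In each round, draw a uniform proposal $b\in\mathcal A_i$ and $K\sim\mathrm{Poisson}(2\Lambda_i)$. Run $K$ independent copies of $\mathsf{Test}(i,x,y,u,b)$. The round *succeeds* if all of them pass, and in particular if $K=0$.
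2. Stop after the first round with $K=0$. Return the proposal of the earliest successful round.

**Algorithm 2: $\mathsf{Test}(i,x,y,u,b)$**

1. Draw a *mark* $(t,j)$, where $t\ge0$ and $j\in\mathcal N_i^{t-1}$, with probability $\lambda\gamma^t/\Lambda_i$.
2. Set $X(0)=Y(0)=x$ with probability $u$, and $X(0)=Y(0)=y$ otherwise.
3. Set $A_i(0)=b$ and $A'_i(0)=a_i^0$. For $k\ne i$, set $A_k(0)=A'_k(0)=\mathsf{Act}(k,x,y,u)$.
4. For $h=1,\dots,t$:
   - Independently over $k$, draw $X_k(h)\sim P_k(\cdot\mid X_{\mathcal N_k}(h-1),A_k(h-1))$ and $Y_k(h)\sim P_k(\cdot\mid Y_{\mathcal N_k}(h-1),A'_k(h-1))$. Use one common draw if the arguments coincide, and independent draws otherwise.
   - Draw one uniform $U_h\in[0,1]$. For each $k$, set $A_k(h)=A'_k(h)=\mathsf{Act}(k,X(h),Y(h),U_h)$.
5. Let $D_{t,j}=R_j(X_j(t),A_j(t))-R_j(Y_j(t),A'_j(t))$. Pass with probability $(1+D_{t,j})/2$.

**Lazy evaluation.** A pair $(X_k(h),Y_k(h))$ or $(A_k(h),A'_k(h))$ is computed only when the evaluation of $D_{t,j}$ requests it, and it is then stored. Nested calls receive their state arguments by reference and use fresh randomness.

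**Communication.** The acting agent simulates all nested calls itself. Its only communication is to obtain the requested coordinates of $s$. Continuing until $K=0$, even after a success, makes this set independent of $s$ and of the model.

## 4 Guarantees under Weak Interaction

When the local models are known, weak interaction can replace slow growth or high temperature. A *look-up* returns one reward or one distribution $P_k(\cdot\mid x_{\mathcal N_k},a_k)$. Define

$$c_{\rm col}=\max_l\sum_kC_{kl},\qquad c_{\rm row}=\max_k\sum_lC_{kl},\qquad \epsilon=\max_k\sum_{l\ne k}C_{kl}.$$

**Theorem 5.** *With known local models, every agent has an exact sampler in each of the following cases. All costs are in expectation.*

*(a) Let $\Gamma_C=\sum_{t\ge0}(\gamma c_{\rm col})^tf(t)$, and suppose $\lambda\Gamma_C^2\le1/10$. Each agent makes at most $5\lambda\Gamma_C$ reads and two look-ups.*

*(b) On any graph, suppose $\gamma c_{\rm row}<1$ and $\tau\ge6\bar r/(1-\gamma c_{\rm row})^2$. The $n$ agents together make at most $n/2$ reads and $2n$ look-ups.*

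*(c) Let $\tilde\lambda=2\epsilon\lambda/(1-\gamma)$, and suppose $\tilde\lambda\Gamma^2\le1/10$. After one single-agent MDP per agent has been solved, each agent reads its own state and at most $5\tilde\lambda\Gamma$ others.*

Theorem 1 of Zhang et al. (2022) assumes $\gamma<0.8$, $c_{\rm row}<1/2$, and a bound that implies $\tau\ge24e\bar r$ whenever some agent has at least two actions. Since $6/0.6^2<24e$, part (b) covers their entire regime. Part (c) allows any temperature if $\epsilon$ is small enough.

## 5 Proofs of the Main Results

### 5.1 Key Idea: One Action for Two States

Fix an optimal policy $\zeta^*$. For states $x,y$ and $u\in[0,1]$, let $\pi^{x,y,u}$ attain the maximum in (2) for

$$g_u=uG(x,\cdot)+(1-u)G(y,\cdot).$$

When $x=y$, take $\pi^{x,x,u}=\zeta^*(\cdot\mid x)$. Otherwise take the lexicographically least maximizer, which is Borel in $u$.

**Lemma 6.** *Let $\phi(b)=\mathbb E_{a_{-i}\sim\pi_{-i}^{x,y,u}}\,g_u(b,a_{-i})$. Then $\pi_i^{x,y,u}(b)\propto e^{\phi(b)}$. Furthermore,*

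$$W(x)-W(y)=\int_0^1\mathbb E_{a\sim\pi^{x,y,u}}\big[G(x,a)-G(y,a)\big]\,du.\tag{3}$$

*Proof.* With the other factors fixed, $\pi_i$ maximizes $\mathbb E_{\pi_i}\phi+H(\pi_i)$. This gives the first claim.

The second is an envelope identity (cf. Milgrom and Segal, 2002). The map $u\mapsto\Phi(g_u)$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. The integrand in (3) is the slope of an affine function attaining the maximum at $u$. It therefore equals the derivative almost everywhere. Integrating gives $\Phi(g_1)-\Phi(g_0)=W(x)-W(y)$. ∎

The identity needs neither concavity of the objective in (2) nor uniqueness of its maximizer. It makes one level of the recursion exact.

**Lemma 7.** *Replace each nested call $\mathsf{Act}(k,x',y',u')$ by a fresh draw from $\pi_k^{x',y',u'}$. Then $\mathsf{Act}(i,x,y,u)$ has output law $\pi_i^{x,y,u}$.*

*Proof.* Fix a proposal $b$. Evaluate every variable of a test, and continue step 4 for all $h\ge1$. Put

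$$E_h=\mathbb E\big[G(X(h),A(h))-G(Y(h),A'(h))\big].$$

Since $X(0)$ is independent of $A_{-i}(0)$, we have $E_0=\phi(b)-\phi(a_i^0)$. Given the past, each trajectory moves according to $P$. Applying (1) and then (3) gives

$$E_h=\lambda\sum_j\mathbb E D_{h,j}+\gamma\,\mathbb E\big[W(X(h+1))-W(Y(h+1))\big]=\lambda\sum_j\mathbb E D_{h,j}+\gamma E_{h+1}.$$

At time 0 the trajectories differ only in the action of $i$. At time 1 they differ only in the state of $i$. All later actions are shared, so differences spread by at most one hop per step. Hence $D_{h,j}=0$ for $j\notin\mathcal N_i^{h-1}$. As $G$ is bounded, iteration yields

$$\phi(b)-\phi(a_i^0)=\lambda\sum_{t\ge0}\gamma^t\sum_{j\in\mathcal N_i^{t-1}}\mathbb E D_{t,j}.\tag{4}$$

A test therefore passes with probability $p_b=\frac12+\frac{\phi(b)-\phi(a_i^0)}{2\Lambda_i}$. A round with proposal $b$ succeeds with probability

$$\mathbb E\,p_b^K=e^{-2\Lambda_i(1-p_b)}=e^{-\Lambda_i-\phi(a_i^0)}\,e^{\phi(b)}.$$

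Rounds are independent and identically distributed, and the first success occurs no later than the stopping round. Its proposal has law proportional to $e^\phi$, which is $\pi_i^{x,y,u}$ by Lemma 6. ∎

### 5.2 Proof of Theorem 1: Exactness and Cost

Assign independent randomness in advance to every potential call, including seeds for its simulator answers. The *skeleton* of a call consists of the Poisson counts and marks of that call and of all its potential descendants.

Let $\mathsf{Act}^m$ be the procedure in which each call at recursion depth $m$ is replaced by a *stub*, which reads nothing and returns the default action. The root has depth 0. This procedure halts almost surely. The following lemma is proved in Appendix A.

**Lemma 8.** *Let $z\ge1$ and $\lambda\Gamma_z^2\le1/10$. For all $m$ and $i$, the set $O$ of coordinates of $(x,y)$ read by $\mathsf{Act}^m(i,x,y,u)$ is determined by the skeleton, and*

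$$\mathbb E\sum_{k\in O}z^{\operatorname{dist}(i,k)}\le5\lambda\Gamma_z.$$

*In expectation, the procedure executes at most $2^{-m}$ stubs and makes at most $20\lambda\Gamma_z^2$ simulator calls.*

With probability at least $1-2^{-m}$, the procedure $\mathsf{Act}^m$ executes no stub. On this event, $\mathsf{Act}$ performs exactly the same operations. Thus $\mathsf{Act}$ halts almost surely, and by Fatou's lemma it obeys the same bounds on reads and simulator calls. Taking $z=1$ gives (a) and (b), and Markov's inequality gives (c).

For exactness, consider an idealized procedure that evaluates every variable and replaces each depth-$m$ call by a draw from the corresponding $\pi_k^{x',y',u'}$. By Lemma 7 and induction on $m$, its output has law $\pi_i^{x,y,u}$.

When $\mathsf{Act}^m$ executes no stub, every variable it evaluates has the same value in the idealized run. Hence the output law of $\mathsf{Act}$ is within $2^{-m}$ of $\pi_i^{x,y,u}$ in total variation. Letting $m\to\infty$ shows that $\mathsf{Act}(i,s,s,1)$ has law $\zeta_i^*(\cdot\mid s)$. The algorithm does not depend on which optimal policy was fixed, so $\zeta^*$ is unique. ∎

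### 5.3 Proofs of Theorem 2 and Corollary 3: Lower Bounds

Run an exact sampler with the same randomness at two states $s,s'$. The outputs agree unless the first run reads a coordinate where the states differ. Thus

$$\Pr{}_s(\text{some }k\text{ with }s_k\ne s'_k\text{ is read})\ge\mathrm{TV}\big(\zeta_i^*(\cdot\mid s),\zeta_i^*(\cdot\mid s')\big).\tag{5}$$

*Proof of Theorem 2.* Actions are $\pm1$, and local states are $(\xi_k,\sigma_k)\in\{\pm1\}\times\{0,\pm1\}$. The transitions are deterministic:

- $\xi_k$ becomes $\min_{l\in\mathcal N_k}\xi_l$, so the value $-1$ spreads like an infection.
- A nonzero $\sigma_k$ never changes. A zero $\sigma_i$ becomes $a_i$. For $k\ne i$, a zero $\sigma_k$ copies the value of its lowest-indexed neighbor with nonzero $\sigma$, if there is one.

Let $\eta=\min\{1,1/\Lambda_i\}$ and $R_k=(1+\eta\xi_k\sigma_k)/2$. While $\sigma_i=0$, agent $i$ uses $a_i$ in place of $\sigma_i$ in this reward.

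Let $s^x$ be the state with $\xi=x$ and $\sigma=0$. After the first step from $s^x$, actions affect neither rewards nor transitions. Consequently $G(s^x,a)=\text{const}+a_iL(x)/2$, where

$$L(x)=\eta\lambda\sum_{t\ge0}\gamma^t\sum_{j\in\mathcal N_i^{t-1}}\ \min_{l\in\mathcal N_j^t}x_l.$$

So $p(x):=\zeta_i^*(+1\mid s^x)=1/(1+e^{-L(x)})$. We have $|L|\le1$, and the logistic function has slope greater than $1/6$ on $[-1,1]$. Therefore

$$p(\mathbf 1)-p(x)\ge\frac{\eta\lambda}{3}\sum_{t\ge0}\gamma^t\,\#\{j\in\mathcal N_i^{t-1}: x_l=-1\text{ for some }l\in\mathcal N_j^t\}.\tag{6}$$

Apply (5) and (6) to the vector whose only $-1$ is at $k$, and sum over $k$. By vertex-transitivity, the expected number of reads at $s^{\mathbf 1}$ is at least $\eta\lambda\Gamma/3$. Finally, Cauchy–Schwarz gives

$$\frac{\Lambda_i}{\lambda}=\sum_t\gamma^tf(t-1)\le\sqrt{\frac{\Gamma}{1-\gamma}},$$

so $\eta\lambda\Gamma\ge\min\{\lambda\Gamma,\sqrt{(1-\gamma)\Gamma}\}$. ∎

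On a connected graph, (6) also shows that this optimal policy depends on every agent's state. No fixed proper neighborhood can implement it.

*Proof of Corollary 3.* Write $d=\Delta-1$. Since $f(t)\le3d^t$ for $t\ge0$, we have $\Gamma\le5/(1-\gamma d^2)$ when $\gamma d^2<1$. This proves (a).

For (b), take vertex-transitive $\Delta$-regular graphs of girth $g\to\infty$. Suitable Cayley graphs exist because the free product of $\Delta$ copies of $\mathbb Z_2$ is residually finite. Spheres of radius $r<g/2$ have at least $d^r$ vertices. Hence $\Gamma\to\infty$ when $\gamma d^2\ge1$, and Theorem 2 applies.

For (c), we may assume $\gamma d^2<1$, so $\eta$ is bounded away from zero on these graphs. For $1\le t\le g/4$, let $x$ equal $+1$ exactly on $\mathcal N_i^{2t-2}$. Every $j$ at distance $t-1$ from $i$ is then counted in the $t$-th term of (6). By (5), at $s^{\mathbf 1}$,

$$\Pr(\kappa\ge2t-1)\ge\eta\lambda\gamma^td^{t-1}/3.$$

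On this event the sampler reads the whole sphere of radius $2t-1$. Its expected number of reads is therefore at least $\frac{\eta\lambda}{3d^2}\sum_{1\le t\le g/4}(\gamma d^3)^t$, which diverges. ∎

## 6 Conclusion and Future Work

With sufficient regularization, randomizing the observed neighborhood removes the trade-off between locality and optimality. The required information is of order $\lambda\Gamma$ on vertex-transitive graphs, and RNS attains it without knowing the model.

The growth threshold is sharp, but we have not determined the critical temperature. On a path with $\gamma$ near 1, Theorem 1 needs $\lambda=O((1-\gamma)^6)$, while Proposition 4 applies once $\lambda$ is of order $1-\gamma$. Closing this range is open. It is also open whether typical states allow fewer reads than the worst-case state of Theorem 2.

## Appendix A. Proof of Lemma 8

Write $F=f_z$, $w_t=\gamma^tF(t-1)$ and $v_p=\gamma^{p+1}F(p+1)$. The function $F$ is nondecreasing, and $F(p+q)\le F(p)F(q)$ for $p,q\ge0$. Hence

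$$w_{q+1+p}\le w_qv_p,\qquad\sum_{t\ge0}w_tF(t)\le\Gamma_z,\qquad\sum_{p\ge0}v_pF(p)\le\Gamma_z-1.\tag{7}$$

**Number of tests.** The number of rounds is a stopping time with mean $e^{2\Lambda_i}$. By Wald's identity, the expected number of tests with mark $(t,j)$ is $2e^{2\Lambda_i}\lambda\gamma^t$. Also $\Lambda_i\le\lambda\Gamma_z\le1/10$ and $2e^{1/5}<5/2$. Thus

$$\mathbb E\sum_{\text{tests with horizon }t}z^{\operatorname{dist}(i,j)}\le\tfrac52\lambda w_t.\tag{8}$$

**Variables requested by one test.** Put $\alpha=5\lambda\Gamma_z$, so that $\alpha\Gamma_z\le1/2$. We prove the claims about $O$ by induction on $m$. They are trivial for $m=0$.

Consider a test of $\mathsf{Act}^{m+1}$ with mark $(t,j)$. Let $O_{k,h}$ be the set that the call defining $A_k(h)$ would read if executed, with $O_{i,0}=\emptyset$. By induction, this set is determined by that call's own skeleton.

Let $I_h$ be the set of agents whose state pair at time $h$ is requested. For $h=0$, this includes requests for coordinates of $(x,y)$. At time $t$ only the action of $j$ is requested. At time $h<t$, the requested actions are those of the agents in $I_{h+1}$. Therefore

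$$I_t=\{j\}\cup O_{j,t},\qquad I_h=\bigcup_{k\in I_{h+1}}(\mathcal N_k\cup O_{k,h}).$$

The test reads $I_0$, which is determined by the skeleton. Moreover, $I_{h+1}$ is independent of the skeletons of the calls at time $h$.

Write $\mathcal N^p(I)$ for the $p$-hop neighborhood of a set $I$. Unrolling the recursion gives

$$I_h=\mathcal N^{t-h}(\{j\}\cup O_{j,t})\ \cup\bigcup_{h\le h'<t}\ \bigcup_{k\in I_{h'+1}}\mathcal N^{h'-h}(O_{k,h'}).$$

Let $\|I\|=\sum_{k\in I}z^{\operatorname{dist}(j,k)}$. By the triangle inequality and the induction hypothesis,

$$\|\mathcal N^p(I)\|\le F(p)\|I\|,\qquad \mathbb E\|O_{k,h}\|\le\alpha z^{\operatorname{dist}(j,k)}.$$

Using the independence just noted, $\mathbb E\|I_{t-\ell}\|\le d_\ell$, where

$$d_\ell=(1+\alpha)F(\ell)+\alpha\sum_{q=0}^{\ell-1}d_qF(\ell-1-q).$$

By (7), each partial sum $S_L=\sum_{\ell\le L}w_\ell d_\ell$ satisfies $S_L\le(1+\alpha)\Gamma_z+\alpha(\Gamma_z-1)S_L$. Hence

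$$\sum_{\ell\ge0}w_\ell d_\ell\le\frac{(1+\alpha)\Gamma_z}{1+\alpha-\alpha\Gamma_z}\le2\Gamma_z.\tag{9}$$

Combining (8) and (9) gives

$$\mathbb E\sum_{k\in O}z^{\operatorname{dist}(i,k)}\le\tfrac52\lambda\sum_tw_td_t\le\alpha,$$

which completes the induction.

**Nested calls and simulator calls.** A test directly starts at most $1+\sum_{h=1}^t|I_h|$ nested calls. Charge it two simulator calls for each simulated state pair and two for the rewards. This charge is twice the same quantity and depends only on the skeleton.

Since $F\ge1$, (7)–(9) bound the expected sum of that quantity over all tests by

$$\tfrac52\lambda\sum_tw_t\Big(1+\sum_{\ell<t}d_\ell\Big)\le\tfrac52\lambda\Big(\Gamma_z+\sum_\ell w_\ell d_\ell\sum_pv_p\Big)\le5\lambda\Gamma_z^2=:\theta\le\tfrac12.$$

Let $N_m$ and $M_m$ be the expected stub count and expected total charge of $\mathsf{Act}^m$, each maximized over agents. Whether a nested call is executed is independent of its own skeleton. Therefore

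$$N_{m+1}\le\theta N_m,\qquad M_{m+1}\le2\theta+\theta M_m.$$

Since $N_0=1$ and $M_0=0$, we obtain $N_m\le2^{-m}$ and $M_m\le4\theta$. ∎

## Appendix B. Proof of Theorem 5

### B.1 A Test That Follows a Single Disagreement

For parts (a) and (b), a mark is a sequence $(j_0=i,j_1,\dots,j_t)$ with weight $\lambda\gamma^t\prod_{h=1}^tC_{j_hj_{h-1}}$. Redefine $\Lambda_i$ as the total weight, which is finite in both cases. Draw marks in proportion to their weights, and use $j=j_t$ in step 5.

We change the transitions in step 4 so that, at time $h$, the two state-action profiles agree outside $j_h$. Let $p_k,q_k$ be the two transition laws of agent $k$ in that step. By the invariant at time $h-1$, we have $\mathrm{TV}(p_k,q_k)\le C_{kj_{h-1}}$. Proceed independently over $k$:

- For $k<j_h$, draw $X_k(h)=Y_k(h)$ from $q_k$.
- For $k>j_h$, draw $X_k(h)=Y_k(h)$ from $p_k$.
- For $k=j_h$, with probability $\mathrm{TV}(p_k,q_k)/C_{kj_{h-1}}$, draw $X_k(h)$ and $Y_k(h)$ from the normalized positive and negative parts of $p_k-q_k$, respectively. Otherwise draw a common value from $p_k$.

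This preserves the invariant. Given the past and $j_h=l$,

$$C_{lj_{h-1}}\big(\operatorname{Law}X(h)-\operatorname{Law}Y(h)\big)=\bigotimes_{k<l}q_k\otimes(p_l-q_l)\otimes\bigotimes_{k>l}p_k.$$

The right side vanishes when $C_{lj_{h-1}}=0$, and its sum over $l$ telescopes to $\bigotimes_kp_k-\bigotimes_kq_k$.

With ideal nested calls as in Lemma 7, define

$$E_t=\sum_{j_1,\dots,j_t}\Big(\prod_{h=1}^tC_{j_hj_{h-1}}\Big)\,\mathbb E\big[G(X(t),A(t))-G(Y(t),A'(t))\big].$$

Define $B_t$ in the same way, with $D_{t,j_t}$ inside the expectation. Equation (1), the telescoping identity and (3) give $E_t=\lambda B_t+\gamma E_{t+1}$. Since $\Lambda_i<\infty$, we have $\gamma^tE_t\to0$. Thus

$$\phi(b)-\phi(a_i^0)=\lambda\sum_t\gamma^tB_t.$$

This replaces (4), so Lemma 7 holds for the modified test. Each state pair depends on the same variables as before and costs two look-ups.

### B.2 Parts (a) and (b)

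For (a), the marks with horizon $t$ have total weight at most $\lambda(\gamma c_{\rm col})^t$. So (7) and (8) hold with $z=1$, $w_t=(\gamma c_{\rm col})^t$, $v_p=(\gamma c_{\rm col})^{p+1}$, and $\Gamma_C$ in place of $\Gamma_z$. The rest of Appendix A and Section 5.2 applies unchanged.

For (b), put $\delta=\gamma c_{\rm row}$, so that $n\lambda\le(1-\delta)^2/6$. Summed over all starting agents, the marks with horizon $t$ have weight at most $n\lambda\delta^t$. In particular, $\Lambda_i\le1/6$ and $2e^{2\Lambda_i}<3$. By Wald's identity, one call by each agent produces at most $3n\lambda\delta^t$ tests with horizon $t$ in expectation.

Evaluate every variable of each test. A test with horizon $t$ then reads at most $n$ coordinates, makes at most $2n(t+1)$ look-ups, and starts at most $t+1$ calls for each agent. Moreover,

$$\sum_t3n\lambda\delta^t(t+1)=\frac{3n\lambda}{(1-\delta)^2}\le\frac12.$$

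So the expected total number of reads is at most $n/2$. Let $N_m$ and $M_m$ now be the expected stub count and look-up charge of $\mathsf{Act}^m$, summed over agents. Then

$$N_{m+1}\le N_m/2,\qquad M_{m+1}\le n+M_m/2.$$

Hence $N_m\le n2^{-m}$ and $M_m\le2n$. The argument of Section 5.2 completes the proof.

### B.3 Part (c)

First, Theorem 1 remains valid if each $H(\pi_k)$ in (2) is replaced by $-\mathrm{KL}(\pi_k\|\nu_k)$, for fixed full-support laws $\nu_k$, provided proposals are drawn from $\nu_i$. The only change is that the law in Lemmas 6 and 7 becomes proportional to $\nu_ie^\phi$.

Let $P_k^0(\cdot\mid s_k,a_k)$ be $P_k$ with the other agents' states frozen at arbitrary values. Then $\mathrm{TV}(P_k,P_k^0)\le\epsilon$. Solve the single-agent equations

$$G_k^0=\lambda R_k+\gamma P_k^0W_k^0,\qquad W_k^0(s_k)=\log\sum_{a_k}e^{G_k^0(s_k,a_k)},$$

and put $\zeta_k^0=e^{G_k^0-W_k^0}$. If $\epsilon=0$, these policies are already optimal, so assume $\epsilon>0$.

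The range of $W_k^0$ has length at most $\lambda/(1-\gamma)$. Hence $\psi_k(s_{\mathcal N_k},a_k):=(P_k-P_k^0)W_k^0$ satisfies $|\psi_k|\le\tilde\lambda/2$. In terms of $\tilde W=W-\sum_kW_k^0$, equation (1) becomes

$$\tilde W(s)=\max_\pi\Big\{\gamma\,\mathbb E_\pi\Big[\sum_k\psi_k+P\tilde W\Big]-\sum_k\mathrm{KL}\big(\pi_k\,\|\,\zeta_k^0(\cdot\mid s_k)\big)\Big\},\tag{10}$$

with the same product maximizers.

Now build a new MDP on the same graph:

- An action of agent $k$ is a map $g_k:\mathcal S_k\to\mathcal A_k$, which acts through $a_k=g_k(s_k)$. Its reference law is $\nu_k=\bigotimes_{s_k}\zeta_k^0(\cdot\mid s_k)$.
- The local state gains a register $e_k$, which takes values in $\{0\}\cup\operatorname{range}(\psi_k)$. Its next value is $\psi_k(s_{\mathcal N_k},a_k)$.
- The normalized reward is $1/2+e_k/\tilde\lambda\in[0,1]$, and $\tilde\lambda$ replaces $\lambda$.

Among laws of $g_k$ under which $g_k(s_k)\sim\pi_k$, the least divergence from $\nu_k$ is $\mathrm{KL}(\pi_k\|\zeta_k^0(\cdot\mid s_k))$, by the chain rule. Substitution using (10) shows that $\tilde W(s)+\sum_ke_k+n\tilde\lambda/(2(1-\gamma))$ solves the new Bellman equation. It also shows that the new optimal policy induces a maximizer of (10).

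Agent $i$ therefore runs RNS in the new MDP at $(s,e=0)$, obtains $g_i$, and plays $g_i(s_i)$. Theorem 1 gives the bound on reads. ∎

## Appendix C. Proof of Proposition 4

Actions are $\pm1$. The state of agent $k$ is $(x_k,\sigma_k,\sigma'_k)\in\{\pm1\}\times\{0,\pm1\}^2$. The sign $x_k$ never changes. A zero $\sigma_k$ becomes $a_k$ and then stays fixed. The next $\sigma'_k$ is $\sigma_{k-1}$ for $k\ge2$, and $|\sigma_1|$ for $k=1$. The reward is $R_k=(1+x_k\sigma_k\sigma'_k)/2$.

At a state $s^x$ with $\sigma=\sigma'=0$, writing $a_0=1$, we have

$$G(s^x,a)=\text{const}+\beta\sum_{k=1}^nx_ka_{k-1}a_k,\qquad\beta=\frac{\lambda\gamma^2}{2(1-\gamma)}\ge2.$$

For any optimal policy, let $m_k=x_1\cdots x_k\,\mathbb Ea_k$, with $m_0=1$ and $m_{n+1}=0$. Then $m$ maximizes

$$\beta\sum_{k=1}^nm_{k-1}m_k+\sum_{k=1}^nh(m_k),$$

where the even function $h$ is the entropy of a sign with the given mean. The vector $|m|$ does at least as well, so it is also a maximizer. Its first-order condition gives

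$$|m_k|=\tanh\big(\beta|m_{k-1}|+\beta|m_{k+1}|\big)\ge\tanh(2|m_{k-1}|).$$

Since $\tanh1.8>0.9$, induction gives $|m_k|\ge0.9$ for $k\le n$. Equality of the two objective values forces $m_{k-1}m_k>0$, so $m_k\ge0.9$.

This holds for every $x$. Flipping any one of $x_1,\dots,x_k$ therefore changes the action law of agent $k$ by at least $0.9$ in total variation. Summing (5) over these $k$ coordinates proves the claim. ∎
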